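# The Price of Noise Adaptivity in Stochastic Hierarchical Optimization Is Doubly Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A noise-adaptive method should attain the deterministic rate when its oracle is exact and the optimal stochastic rate when it is not, without being told which case holds. Such methods are known for single-level, minimax and bilevel problems. We show that adaptivity has a large price in deeper hierarchies, and we determine this price up to logarithmic factors.

Consider $k$ nested problems with strongly convex followers and a stochastic first-order oracle of bounded variance. A tuned method finds an $\epsilon$-stationary point with $\widetilde\Theta(\epsilon^{-2k-2})$ queries, and with $\widetilde\Theta(\epsilon^{-2})$ queries if the oracle is exact. When neither the noise level nor the higher-order smoothness constant is known, keeping the second guarantee raises the first to $\widetilde\Theta(\epsilon^{-\max\{2k+2,\,2^k\}})$. Almost surely bounded noise only replaces $2^k$ by $2^{k-1}$, and Hessian-vector products save exactly one level. The price disappears if the noise is also bounded from below, as assumed by Gong, Hao and Liu (2025). We also give the exact trade-off for every noise moment $p\ge2$ and every degree of uncertainty about the smoothness.

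## 1 Introduction

In a hierarchical problem of depth $k$, players $1,\dots,k$ choose variables $z_1=x,z_2,\dots,z_k$ in turn. Player $m$ minimizes $f_m$ and anticipates the responses of the later players. The leader therefore solves

$$\min_x\ \Phi(x):=f_1\big(x,z_2^*(x),\dots,z_k^*(x)\big).\tag{1}$$

Depth two is bilevel optimization, which contains minimax optimization. Deeper problems arise when such formulations are combined, for example in hyperparameter selection for adversarial training [17, 11]. We seek a point with $\|\nabla\Phi(x)\|\le\epsilon$ from noisy values and gradients of the $f_m$.

Gong, Hao and Liu [12] asked whether hierarchical problems can be solved at sharp rates without knowing the noise level $\sigma$. For minimax and bilevel problems they obtained the rate $\widetilde O(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$. Their bilevel method uses stochastic Hessians. It knows the first-order constants of the lower problem, but neither $\sigma$ nor the Lipschitz constant of the Hessian. Their analysis requires the noise to be bounded from *below* as well as from above, and they left the removal of this condition open. Single-level methods need no such condition [19], so it looks like an artifact. This leads to the following question.

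**Is adaptivity to the noise free in hierarchical optimization? If it is not, what does it cost?**

We answer the question at every depth. Our contributions are as follows.

- **A lower bound.** Suppose that a method is near-optimal on noiseless problems of unknown higher-order smoothness. Then it needs $\Omega(\sigma^2\epsilon^{-2^k})$ queries on a noisy quadratic problem in $k$ scalar variables. The tuned exponent is only $2k+2$.
- **A matching algorithm.** Our method, Ada-Cascade, has dimension-free complexity. It does not use the noise level, the number of noise moments, the initial gap or the target accuracy. It needs only a crude range for the higher-order smoothness, at polylogarithmic cost.
- **The role of the noise lower bound.** Under a two-sided noise condition like that of [12], Ada-Cascade attains the tuned rate at every depth. With only the upper bound, the exponent becomes $\max\{2k+2,2^{k-1}\}$. At a fixed noise level, the condition can thus be dropped if and only if $k\le4$.

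**Table 1.** The exponent $a$ in the optimal complexity $\widetilde\Theta(\epsilon^{-a})$ at a fixed noise level.

| Setting | $k=2$ | 3 | 4 | 5 | 6 | General $k$ |
|---|---|---|---|---|---|---|
| Tuned, or adaptive with two-sided noise | 6 | 8 | 10 | 12 | 14 | $2k+2$ |
| Adaptive, bounded noise | 6 | 8 | 10 | 16 | 32 | $\max\{2k+2,2^{k-1}\}$ |
| Adaptive, bounded variance | 6 | 8 | 16 | 32 | 64 | $\max\{2k+2,2^k\}$ |
| The same, with Hessian-vector products | 4 | 6 | 8 | 16 | 32 | $\max\{2k,2^{k-1}\}$ |

## 2 Related Work

**Bilevel Optimization.** Nonasymptotic analysis began with [10]. With stochastic gradients only, the tuned complexity $\widetilde O(\epsilon^{-6})$ of [8] was recently shown to be optimal [13, 16, 21]. High-order finite differences were used in [9, 16], and our inner routine applies the device of [16] recursively. Our hard instances iterate the cutoff coupling by which [13, 16] plant a small function in a lower-level response. The algorithms in these works are tuned with known constants.

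**Multilevel Optimization.** Gradient methods for deeper hierarchies appear in [17], and a stochastic trilevel method appears in [11]. Fully first-order methods for chains of implicit maps are studied in [18]. To our knowledge, the cost of adaptivity has not been studied for these problems.

**Adaptive Algorithms and Their Limits.** Besides [12], there are tuning-free methods for deterministic bilevel problems [20]. In single-level smooth nonconvex optimization, grid search followed by validation matches tuned rates up to logarithms [2, 14]. We use the same outer scheme, and our algorithmic contribution is the validation step. Lower bounds on adaptivity in convex optimization appear in [2, 7, 14]. As in those works, we use rare oracle outcomes, an idea that goes back to Bahadur and Savage [3]. The underlying difficulty resembles Bakushinskii's veto on regularizing an inverse problem without a noise level [4]. What is new here is that this difficulty compounds through the levels, and at an exactly computable rate.

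## 3 Preliminaries

**Notations.** Norms are Euclidean for vectors and operator norms for tensors. The symbols $C,c,C_0,C_1,\dots$ denote positive constants that depend only on $k$ and on the parameters $\mu,L$ below. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide polylogarithmic factors.

**Settings.** Fix $k\ge2$ and put $f_j^k=f_j$. For $m=k,\dots,2$ and $u=(z_1,\dots,z_{m-1})$, define

$$F_m=f_m^m,\qquad y_m(u)=\arg\min_y F_m(u,y),\qquad f_j^{m-1}(u)=f_j^m(u,y_m(u))\quad(j<m).$$

Thus $F_m$ is the objective that player $m$ faces, and $\Phi=f_1^1$.

**Assumption 3.1.** There are $0<\mu\le1\le L$ and $\Delta\ge1$ such that, for all $1\le j\le m\le k$:

1. $\nabla f_j^m$ is $L$-Lipschitz.
2. $\|\nabla_{z_m}f_j^m\|\le L$ if $j<m$, and $\|\nabla_{z_m}f_m^m(0)\|\le L$.
3. $F_m$ is $\mu$-strongly convex in $z_m$ if $m\ge2$.
4. $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 3.2.** There is $\rho\ge1$ such that $F_m$ has a $\rho$-Lipschitz $m$-th derivative for $2\le m\le k$.

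**Remark:** For $k=2$ these are the usual bilevel conditions, with $L$ large enough to cover $\Phi$, and $\rho$ is the Lipschitz constant of the lower Hessian. Each further level consumes one more derivative. The constants $\mu$ and $L$ are known to the algorithm in both our upper and our lower bounds.

**Assumption 3.3.** A query at $z$ returns an independent unbiased estimate $\widehat R(z)$ of $R(z)=(f_j(z),\nabla f_j(z))_{j\le k}$. For some $p\in[2,\infty]$,

$$\big(\mathbb E\|\widehat R(z)-R(z)\|^p\big)^{1/p}\le\sigma .$$

**Remark:** We write $q=p/(p-1)$. Bounded variance gives $q=2$, and almost surely bounded noise gives $q=1$. In analogy with [12], we call the noise *two-sided* if, almost surely,

$$\sigma/\kappa_\sigma\le\|\widehat R(z)-R(z)\|\le\sigma.\tag{2}$$

**Additional Notations.** For fixed $k,\mu,L,\Delta,p$, let $\mathcal F(\rho,\sigma)$ be the class of problems and oracles, in all dimensions, that satisfy Assumptions 3.1–3.3. For a class $\mathcal G$, let $\mathsf T(\mathcal G)$ be the least budget with which one randomized algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every member of $\mathcal G$. Finally, put

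$$\gamma_m(\epsilon,\rho)=\rho\,\big(\epsilon^{2^{m-1}}/\rho\big)^{k/m},\qquad \gamma(\epsilon,\rho)=\max_{2\le m\le k}\gamma_m(\epsilon,\rho).\tag{3}$$

In particular, $\gamma_1=\epsilon^k\rho^{1-k}$ and $\gamma_k=\epsilon^{2^{k-1}}$. Each $\gamma_m$ is nonincreasing in $\rho$.

## 4 Algorithms and Main Results

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** The gradient of $\Phi$ involves the $k$-th derivative of $f_k$. If gradients are known to accuracy $\alpha$, finite differences with step $h$ recover it with error of order $\rho h+\alpha h^{1-k}$. Knowing either $\rho$ or $\alpha$ is enough to choose $h$. However, $\alpha$ cannot be read off the data, because an oracle may look exact while its mean is shifted by an outcome that has not yet occurred.

One test needs neither quantity: compare objective values. By strong convexity, values accurate to $\omega$ locate a minimizer to accuracy $\sqrt\omega$. This error then enters the values of the player above, so each level takes another square root. Our lower bound shows that this loss is unavoidable.

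**Algorithm Design.** We measure stationarity by a proximal step, which lets us treat the leader like a follower. Put

$$F_1(x,y)=\Phi(y)+L\|y-x\|^2,\qquad y_1(x)=\arg\min_yF_1(x,y).$$

The function $F_1(x,\cdot)$ is $L$-strongly convex and $3L$-smooth, and its gradient at $x$ is $\nabla\Phi(x)$. Hence

$$L\|y_1(x)-x\|\le\|\nabla\Phi(x)\|\le3L\|y_1(x)-x\|.\tag{4}$$

Fix a budget $T\ge2$, a confidence parameter $\delta\in(0,1)$ and an integer $J\ge\log_2T$. Let $\mathcal H=\{1,2^{-1},\dots,2^{-J}\}$, and let $M$ be the least odd integer above $8\log(3T/\delta)$. The algorithm has three components.

*Measurements.* A measurement of effort $n$ draws $M$ groups of $n$ pairs of replies at one point. Its estimate is the group mean around which the smallest ball contains a majority of the group means [15]. Its *error bar* is $9\sqrt{V/n}$. Here $V$ is the median over groups of the average of $\frac12\|X-X'\|^2$ over the pairs $(X,X')$.

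*Finite differences.* The routine $\mathrm{Grad}^m_h$ estimates $\nabla f_j^m$ for all $j\le m$, and $\mathrm{Solve}^m_h$ estimates $y_m$. Every inner loop starts at $0$ and runs for $I=\lceil CJ\rceil$ steps.

- $\mathrm{Grad}^k_h$ is one measurement.
- $\mathrm{Solve}^m_h(u)$ runs projected gradient descent on $F_m(u,\cdot)$, using $\mathrm{Grad}^m_h$. The stepsize is $1/(3L)$, and the feasible set is the centered ball of radius $(3L/\mu)(1+\|u\|)$.
- $\mathrm{Grad}^{m-1}_h(u)$ first sets $\hat y=\mathrm{Solve}^m_h(u)$. Let $g_j$ denote the $j$-th output of $\mathrm{Grad}^m_h$. Choose weights with $\sum_{i=0}^{m-1}\beta_iQ(i)=Q'(0)$ for all polynomials $Q$ of degree below $m$, and put
$$D(w)=\frac1h\sum_{i=0}^{m-1}\beta_i\,g_m(u,\hat y+ihw).$$
For each $j<m$, set $v=g_j(u,\hat y)$ and iterate $w\leftarrow\Pi\big(w-(D(w)_y-v_y)/L\big)$, where $\Pi$ projects onto the centered ball of radius $L/\mu$. The $j$-th output is $v_u-D(w)_u$.

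*The value cascade.* The routine $\mathrm{Pick}^m(u)$ estimates $y_m(u)$ without being given a step $h$.

- $\mathrm{Pick}^k$ is $\mathrm{Solve}^k_h$, which does not depend on $h$.
- For $m<k$, $\mathrm{Pick}^m(u)$ computes the candidates $\mathrm{Solve}^m_h(u)$ for all $h\in\mathcal H$. It completes each candidate to a full vector $z$ by calling $\mathrm{Pick}^{m+1},\dots,\mathrm{Pick}^k$ in turn, and it measures $f_m(z)$. If $m=1$, it adds the known proximal term. It returns the candidate with the least value.

> **Algorithm 1 (Ada-Cascade).** Input: $\mu,L,T,\delta,J$. Set $B=\lfloor T/(CJ^{k+3}M)\rfloor$.
>
> 1. **Search.** For each $h\in\mathcal H$ and each power of two $n\le B$, start at $x=0$ and take $\lfloor B/n\rfloor$ steps $x\leftarrow x-g/(L\max\{1,\|g\|\})$, where $g=\mathrm{Grad}^1_h(x)$ uses effort $n$. Keep the iterate with the least $\|g\|$.
> 2. **Validation.** For each kept point $x$:
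>    - Compute $Y^\circ=\mathrm{Pick}^1(x)$ with effort $B$. Let $Y_h$ be its candidates, and let $s$ be the largest error bar in this call.
>    - Let $\hat h$ be the largest $h\in\mathcal H$ such that $\|Y_h-Y_{h'}\|\le4C_0\,s\,(h')^{1-k}$ for all $h'\le h$ in $\mathcal H$.
>    - Let $Y(x)$ be the projection of $Y_{\hat h}$ onto the ball with center $Y^\circ$ and radius $C_1s^{1/2^{k-1}}$.
> 3. Return the kept point $\hat x$ that minimizes $\|Y(x)-x\|$.

The constants $C_0$ and $C_1$ come from Lemmas 5.2 and 5.3. The choice of $\hat h$ is Lepski's rule [5], which is accurate when the error bars are valid. The cascade protects the estimate when they are not.

### 4.2 Upper Bounds

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $0<\epsilon\le1$, and let $J\ge C\log(\rho T)$.*

*(a) Algorithm 1 makes at most $T$ queries. It satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $1-\delta$ whenever*

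$$T\ge CJ^{k+3}\log\frac T\delta\cdot\left[\frac{\Delta}{\epsilon^2}+\frac{\Delta\sigma^2\rho^{2k-2}}{\epsilon^{2k+2}}+\Big(\frac{\sigma}{\epsilon^{2^{k-1}}}\Big)^{q}\right].\tag{5}$$

*(b) Under the two-sided condition (2), the last term of (5) can be replaced by $\kappa_\sigma^2$, for the same algorithm.*

*(c) Suppose that $\epsilon$ and a bound $\bar\rho\ge\rho$ are given, and that $J\ge C\log(\bar\rho T)$. For a variant of the algorithm, the last term of (5) can be replaced by $(\sigma/\gamma(\epsilon,\bar\rho))^q$.*

**Remark:** For large $T$, the choice $J=\lceil\log^2T\rceil$ covers every $\rho$ that is polynomial in $T$. With bounded variance and fixed $\rho$ and $\Delta$, part (a) gives the rate

$$\widetilde O\Big(T^{-1/2}+(\sigma^2/T)^{1/(2k+2)}+(\sigma^2/T)^{1/2^k}\Big).$$

When $\sigma=0$, the constant $\rho$ enters only through logarithms.

### 4.3 Lower Bounds and the Exact Price

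From now on, let $\mu\le1/2$, $L\ge2$ and $0<\epsilon\le c$.

**Theorem 4.2.** *Let $\bar\rho\ge1$ and $1\le T\le c(\sigma/\gamma(\epsilon,\bar\rho))^q$. There are a noiseless problem in $\mathcal F(\bar\rho,0)$ and a quadratic problem in $\mathcal F(1,\sigma)$, each with one scalar variable per level, such that no algorithm with $T$ queries finds an $\epsilon$-stationary point with probability at least $2/3$ on both.*

To identify the price, we also need the tuned benchmark. For $k=2$ and bounded variance it is due to [13, 16, 21]. We include a proof because we need it at every depth and for two-sided noise.

**Proposition 4.3.** *We have $\mathsf T(\mathcal F(1,\sigma))\ge c(\Delta\epsilon^{-2}+\Delta\sigma^2\epsilon^{-2k-2})$. This remains true for oracles that satisfy (2) with $\kappa_\sigma=2$.*

These bounds combine into our main result.

**Theorem 4.4 (Exact price of adaptivity).** *Treat $\rho\ge1$ as a constant. For all $\bar\rho\ge\rho$, $\sigma\ge0$, $\Delta\ge1$ and $p\in[2,\infty]$,*

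$$\mathsf T(\mathcal F(\bar\rho,0))=\widetilde\Theta\Big(\frac\Delta{\epsilon^2}\Big),\qquad \mathsf T(\mathcal F(\rho,\sigma))=\widetilde\Theta\Big(\frac\Delta{\epsilon^2}+\frac{\Delta\sigma^2}{\epsilon^{2k+2}}\Big),$$

*whereas*

$$\mathsf T\big(\mathcal F(\bar\rho,0)\cup\mathcal F(\rho,\sigma)\big)=\widetilde\Theta\left(\frac\Delta{\epsilon^2}+\frac{\Delta\sigma^2}{\epsilon^{2k+2}}+\Big(\frac\sigma{\gamma(\epsilon,\bar\rho)}\Big)^q\right).$$

*Moreover, $\gamma(\epsilon,\bar\rho)=\epsilon^k\bar\rho^{\,1-k/2}$ if $\bar\rho\le\epsilon^{-2}$, and $\gamma(\epsilon,\bar\rho)=\epsilon^{2^{k-1}}$ if $\bar\rho\ge\epsilon^{-(k-1)2^{k-1}}$.*

**Remark:** The last term is the cost of not knowing which of the two classes contains the instance. Table 1 reports the case of large $\bar\rho$. A method can reduce this cost by giving up on noiseless problems with large higher derivatives, and (3) says exactly how much it gains. A separation already occurs for moderate uncertainty. With $\bar\rho=\epsilon^{-2}$ and bounded variance, the exponent is $\max\{2k+2,4k-4\}$.

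### 4.4 Hessian-Vector Products

Suppose that a query also specifies a vector $w$ with $\|w\|\le1$, and that $R$ also contains $\nabla^2f_k(z)w$. Assumption 3.3 applies to the enlarged reply.

**Theorem 4.5.** *Treat $\rho$ as a constant, and let $p=2$ and $\bar\rho\ge\max\{\rho,\epsilon^{-(k-1)2^{k-1}}\}$. With this oracle,*

$$\mathsf T\big(\mathcal F(\bar\rho,0)\cup\mathcal F(\rho,\sigma)\big)=\widetilde\Theta\Big(\frac\Delta{\epsilon^2}+\frac{\Delta\sigma^2}{\epsilon^{2k}}+\frac{\sigma^2}{\epsilon^{2^{k-1}}}\Big).$$

*The upper bound needs only the inputs of Algorithm 1. For every $p$, the left-hand side is at least $c(\sigma/\epsilon^{2^{k-2}})^q$.*

**Remark:** For $k=2$ this is the rate of [12], under bounded variance alone. Unlike their method, ours has nested loops and knows the smoothness of $\Phi$. In deep hierarchies, Hessians do not remove the price.

## 5 Theoretical Analysis

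This section states the main lemmas. All proofs are in the appendices.

### 5.1 Analysis of Ada-Cascade

The first lemma separates the noise that the samples reveal from the noise that they can hide.

**Lemma 5.1.** *With probability at least $1-\delta$, every measurement, with effort $n$, error $e$ and error bar $s$, satisfies*

$$\max\{e,s\}\le18\sigma/\sqrt n,\qquad e\le\max\{s,\,72\sigma n^{-1/q}\}.$$

*If (2) holds and $n\ge144\kappa_\sigma^2$, then $e\le s$.*

The next three lemmas are deterministic. In them, $\alpha$ bounds the errors of all measurements in the call under discussion, and inputs have norm at most $CT$. In Lemmas 5.3 and 5.4 we also assume

$$2^{-J}\le\epsilon^{2^{k-1}}/\rho.\tag{6}$$

**Lemma 5.2.** *For $2^{-J}\le h\le1$, put $b_m(h)=\rho h^m+\alpha h^{m-k}$. Then $\mathrm{Grad}^m_h$ estimates $\nabla f_j^m$ within $C_0b_j(h)$, and $\mathrm{Solve}^m_h$ estimates $y_m$ within $C_0b_m(h)$.*

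**Lemma 5.3 (Cascade).** *Let $\epsilon\le\zeta\le1$, $1\le j\le k$ and $\alpha\le\min\{\gamma_1(\zeta,\rho),\gamma_j(\zeta,\rho)\}$. If $j<k$, replace $\mathrm{Pick}^m$ for all $m\ge j$ by $\mathrm{Solve}^m_{\bar h}$, where $\bar h\in[2^{-J},1]$ satisfies $b_j(\bar h)\le2\zeta^{2^{j-1}}$. Then $\|\mathrm{Pick}^1(x)-y_1(x)\|\le C_1\zeta$.*

**Lemma 5.4.** *If $\alpha\le s\le\gamma_1(\epsilon,\rho)$, then $\|Y_{\hat h}-y_1(x)\|\le C\epsilon$.*

### 5.2 Planting a Function at the Bottom of the Hierarchy

Fix a smooth function $\psi$ with compact support in $(-2,2)$ such that $\psi(t)=t$ on $[-1,1]$. Take functions $U,H$ of $x$, radii $1\ge r_1\ge\dots\ge r_k>0$ and scalar variables $z_2,\dots,z_k$. Define

$$P_1=H(x),\qquad P_m=P_{m-1}\cdot r_m\psi(z_m/r_m),$$

$$f_1=U(x)+z_2,\qquad f_j=\tfrac12z_j^2-z_{j+1}\quad(1<j<k),\qquad f_k=\tfrac12z_k^2-P_k.\tag{7}$$

**Lemma 5.5.** *Let $\nabla U$ be $1$-Lipschitz with $\nabla U(0)=0$. Let $H$ be smooth with $\|\nabla^iH\|\le Ka_1r_1^{-i}$ for $0\le i\le k+1$, where $K$ depends only on $k$. Put $a_m=a_{m-1}r_m$. Then*

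$$\|\nabla^iP_m\|\le Ca_mr_m^{-i}\qquad(0\le i\le k+1).\tag{8}$$

*Suppose also that $a_m\le\lambda r_m^2$ for all $m$, where $\lambda>0$ is a small enough constant. Then $F_m=\frac12z_m^2-P_m$ for $m\ge2$, and $\Phi=U+H$. Parts 1–3 of Assumption 3.1 hold with $\mu=1/2$ and $L=2$.*

The lemma permits $r_m=r_{m-1}^2$. With this choice, a change of order $r_1^{2^{k-1}}$ in the oracle changes $\nabla\Phi$ by order $r_1$. This is the source of the doubly exponential price.

## 6 Conclusion

We determined the cost of noise adaptivity in stochastic hierarchical optimization at every depth. The tuned exponent grows linearly with the depth, while the adaptive exponent grows exponentially. A lower bound on the noise closes the gap because it makes empirical error bars valid.

Our bounds are tight in $\epsilon,\sigma,\Delta$ and $\bar\rho$ up to logarithms. We have not optimized the dependence on $k,\mu,L$ or the power of $\rho$ in (5). Ada-Cascade uses noisy function values and nested loops, and we have not evaluated it experimentally. Whether a single-loop method attains the same rates is open.

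## Appendix A. Proofs of Section 5.1

**Proof of Lemma 5.1.** Condition on the past, and let $v^2\le\sigma^2$ be the variance of a reply. The case $v=0$ is trivial. Suppose that each group has some property with probability at least $3/4$. By Hoeffding's inequality, a majority of the groups has it with probability at least $1-e^{-M/8}$. We use this three times.

*The estimate.* By Chebyshev's inequality, a group mean is within $2v/\sqrt n$ of $R(z)$ with probability at least $3/4$. If a majority are this close, the selected ball has radius at most $4v/\sqrt n$ and contains one of them. Hence $e\le6v/\sqrt n$.

*Upper bound on the error bar.* The variable $Z=\frac12\|X-X'\|^2$ has mean $v^2$. Markov's inequality gives $V\le4v^2$, so $s\le18v/\sqrt n$.

*Lower bound on the error bar.* If $v<12\sigma n^{1/p-1/2}$, then $e\le72\sigma n^{-1/q}$ and we are done. Otherwise put $t=nv^2/64$. For finite $p$,

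$$\mathbb E(Z-t)_+\le t^{1-p/2}\,\mathbb EZ^{p/2}\le t^{1-p/2}(2\sigma^2)^{p/2}\le v^2/4.$$

For $p=\infty$ we have $Z\le2\sigma^2\le t$. In both cases, a group average of $\min\{Z,t\}$ has mean at least $3v^2/4$ and variance at most $tv^2/n=v^4/64$. It is therefore at least $v^2/2$ with probability at least $3/4$. Thus $V\ge v^2/2$, and $s\ge9v/\sqrt{2n}\ge e$.

Under (2) we may take $p=\infty$, and $v\ge\sigma/\kappa_\sigma\ge12\sigma/\sqrt n$. So the second case always applies. A union bound over at most $T$ measurements completes the proof. ∎

**Proof of Lemma 5.2.** Write $b_j=b_j(h)$, so that $b_{j-1}=b_j/h\ge b_j$. We use downward induction on $m$. The claim for $\mathrm{Grad}^k_h$ holds because $\alpha\le b_j$. Assume the claim for $\mathrm{Grad}^m_h$. The projections keep the norms of all arguments below $CT$.

By Assumption 3.1 and (4), the ball used by $\mathrm{Solve}^m_h$ contains $y=y_m(u)$. An exact gradient step contracts distances by the factor $1-\mu/(3L)$. Therefore

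$$\|\hat y-y\|\le CT\big(1-\tfrac{\mu}{3L}\big)^I+Cb_m\le2^{-kJ}+Cb_m\le Cb_m.$$

Now let $m\ge2$ and $\|w\|\le L/\mu$. The function $t\mapsto\nabla F_m(u,y+tw)$ differs from its Taylor polynomial of degree $m-1$ by at most $C\rho|t|^m$. The difference formula is exact on that polynomial, so

$$\|D(w)-\nabla^2F_m(u,y)(0,w)\|\le\frac Ch\big(\rho h^m+b_m+L\|\hat y-y\|\big)\le Cb_{m-1}.$$

For $j<m$, implicit differentiation gives

$$\nabla f_j^{m-1}(u)=\nabla_uf_j^m-\nabla^2_{uy}F_m\,w^*,\qquad w^*=(\nabla^2_{yy}F_m)^{-1}\nabla_yf_j^m.$$

All derivatives here are taken at $(u,y)$, and $\|w^*\|\le L/\mu$. The vector $v$ is within $Cb_j+L\|\hat y-y\|\le Cb_j$ of $\nabla f_j^m(u,y)$.

The iteration for $w$ is thus a $(1-\mu/L)$-contraction toward $w^*$ with errors at most $C(b_{m-1}+b_j)\le Cb_j$. It ends within $Cb_j$ of $w^*$. The output is then within $Cb_j$ of $\nabla f_j^{m-1}(u)$. ∎

**Proof of Lemma 5.3.** Put $\alpha_0=\min\{\gamma_1(\zeta,\rho),\gamma_j(\zeta,\rho)\}\le1$. Let $h$ be the largest element of $\mathcal H$ with $\rho h^k\le\alpha_0$, which exists by (6). Then

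$$\alpha\le2^k\rho h^k,\qquad\rho h\le\zeta,\qquad\rho h^j\le\zeta^{2^{j-1}}.$$

The function $m\mapsto\log(\rho h^m)$ is affine, and $m\mapsto2^{m-1}\log\zeta$ is concave. The inequalities at $m=1$ and $m=j$ therefore extend to all $m$ in between. Hence

$$b_m(h)\le C\zeta^{2^{m-1}}\quad(1\le m\le j),\qquad\alpha\le C\zeta^{2^{j-1}}.\tag{9}$$

Let $e_m$ be the largest error of a call to $\mathrm{Pick}^m$. Lemma 5.2 gives $e_m\le C\zeta^{2^{j-1}}$ for $m\ge j$. For this we use the step $h$ if $j=k$, and the step $\bar h$ otherwise.

We show by downward induction that $e_m\le C\zeta^{2^{m-1}}$ for $m<j$. Let $z$ be the completion of a candidate at level $m$. For $i>m$, part 2 of Assumption 3.1 gives

$$|f_m^i(z_{\le i})-f_m^{i-1}(z_{<i})|\le L\|z_i-y_i(z_{<i})\|\le Le_i.$$

Summing over $i$, the measured value differs from the candidate's value of $F_m$ by at most

$$\omega=\alpha+L\sum_{i>m}e_i\le C\zeta^{2^m}.$$

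By smoothness and Lemma 5.2, the candidate with step $h$ has optimality gap at most $\frac{3L}2(C_0b_m(h))^2$. The gap of the selected candidate is at most $2\omega$ larger. Strong convexity and (9) now give $\frac\mu2e_m^2\le C\zeta^{2^m}$, which closes the induction. ∎

**Proof of Lemma 5.4.** Let $h_*$ be the largest $h\in\mathcal H$ with $\rho h^k\le s$. If there is none, let $h_*=2^{-J}$. In either case $s\le2^k\rho h_*^k$. Also $\rho h_*\le\epsilon$, by $s\le\gamma_1(\epsilon,\rho)$ in the first case and by (6) in the second.

In the first case, $b_1(h')$ and $b_1(h_*)$ are both at most $2s(h')^{1-k}$ for every $h'\le h_*$. So $h_*$ passes the test that defines $\hat h$. In the second case it passes trivially. Thus $\hat h\ge h_*$, and

$$\|Y_{\hat h}-y_1(x)\|\le4C_0sh_*^{1-k}+C_0b_1(h_*)\le C\rho h_*\le C\epsilon.\qquad∎$$

## Appendix B. Proof of Theorem 4.1

**Query count.** By downward induction, $\mathrm{Grad}^m_h$, $\mathrm{Solve}^m_h$ and $\mathrm{Pick}^m$ use at most $CJ^{k-m}$, $CJ^{k-m+1}$ and $CJ^{k-m+2}$ measurements, respectively. There are at most $(J+1)^2$ kept points. The total number of queries is at most $CJ^{k+3}MB\le T$.

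It suffices to prove $\|\nabla\Phi(\hat x)\|\le C\epsilon$ for $\epsilon\le c$, since rescaling $\epsilon$ changes (5) by a constant factor. By (5), $B$ exceeds the bracket in (5) by a large constant factor. In particular $T\ge\epsilon^{-2}$, so the condition on $J$ implies (6). We work on the event of Lemma 5.1.

**Search.** Take $h\in\mathcal H\cap(\epsilon/(2\rho),\epsilon/\rho]$. Let $n$ be the least power of two with $18\sigma/\sqrt n\le\gamma_1(\epsilon,\rho)$. Then $n\le1+C\sigma^2\rho^{2k-2}\epsilon^{-2k}$. By Lemma 5.2, every gradient estimate in this run has error at most $e=C\epsilon\le1/4$.

Suppose that $\|g\|\ge4e$, and put $\eta=1/\max\{1,\|g\|\}$. By smoothness, the step decreases $\Phi$ by at least

$$\frac\eta L\big(\|g\|^2-e\|g\|\big)-\frac{\eta^2\|g\|^2}{2L}\ge\frac{\eta\|g\|^2}{4L}\ge\frac{4e^2}L.$$

Since $\lfloor B/n\rfloor>L\Delta/(4e^2)$, some step has $\|g\|<4e$. The point $x^\circ$ kept from this run therefore satisfies $\|\nabla\Phi(x^\circ)\|\le5e$.

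**Validation.** We claim that $\|Y(x)-y_1(x)\|\le C\epsilon$ for every kept $x$. Let $\alpha$ be the largest measurement error in its validation. Lemma 5.1 gives $\max\{\alpha,s\}\le\gamma_1(\epsilon,\rho)$. In parts (a) and (b), it also gives

$$\alpha\le\max\{s,\epsilon^{2^{k-1}}\}.$$

Apply Lemma 5.3 with $j=k$ and $\zeta=\max\{\epsilon,s^{1/2^{k-1}}\}$. It yields $\|Y^\circ-y_1(x)\|\le C_1\zeta$. There are two cases.

- If $s\le\epsilon^{2^{k-1}}$, the whole projection ball lies within $2C_1\epsilon$ of $y_1(x)$.
- Otherwise $\alpha\le s$, so Lemma 5.4 applies. The ball contains $y_1(x)$, so the projection does not increase the error.

For part (c), let $j$ attain the maximum in $\gamma=\gamma(\epsilon,\bar\rho)$. Put $\bar h=(\epsilon^{2^{j-1}}/\bar\rho)^{1/j}$, which lies in $[2^{-J},1]$. Modify the cascade as in Lemma 5.3. Set $Y(x)=Y^\circ$ if $s\le\gamma$, and $Y(x)=Y_{\hat h}$ otherwise. Lemma 5.1 now gives $\alpha\le\max\{s,\gamma\}$.

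- If $s>\gamma$, then $\alpha\le s$ and Lemma 5.4 applies.
- If $s\le\gamma$, then $\alpha\le\gamma=\bar\rho\bar h^k\le\gamma_j(\epsilon,\rho)$. Also $b_j(\bar h)\le2\bar\rho\bar h^j=2\epsilon^{2^{j-1}}$. So Lemma 5.3 applies with $\zeta=\epsilon$.

This proves the claim in all three parts.

**Selection.** By (4), the claim and the choice of $\hat x$,

$$\frac{\|\nabla\Phi(\hat x)\|}{3L}\le\|Y(\hat x)-\hat x\|+C\epsilon\le\|Y(x^\circ)-x^\circ\|+C\epsilon\le\frac{\|\nabla\Phi(x^\circ)\|}L+2C\epsilon.\qquad∎$$

## Appendix C. Proofs of Lemma 5.5 and Theorem 4.2

**Proof of Lemma 5.5.** The bound (8) follows from the product rule, because $r_m$ is the smallest radius in $P_m$. For small $\lambda$, it gives

$$\|\nabla P_m\|\le1,\qquad\|\nabla^2P_m\|\le\tfrac12,\qquad|P_{m-1}|\le Ca_m/r_m\le r_m.$$

Suppose that $F_m=\frac12z_m^2-P_m$, as is true for $m=k$. This function is $\frac12$-strongly convex in $z_m$. Its derivative $z_m-P_{m-1}\psi'(z_m/r_m)$ vanishes at $z_m=P_{m-1}$. Hence $y_m=P_{m-1}$ everywhere.

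Substituting into (7) gives $F_{m-1}=\frac12z_{m-1}^2-P_{m-1}$ if $m\ge3$, and $\Phi=U+H$ if $m=2$. Finally, $f_j^m=f_j$ for $j<m$. The remaining bounds in Assumption 3.1 follow from these formulas. ∎

**Proof of Theorem 4.2.** *The two problems.* Put

$$r_1=4\epsilon/\lambda,\qquad t_m=r_1^{2^{m-1}},\qquad h=\max_{2\le m\le k}(t_m/\bar\rho)^{1/m},\qquad r_m=\max\{t_m,h\}.$$

Since $2^{m-1}\ge m$, we have $h\le r_1\le1$. Also $\bar\rho h^k=\gamma(r_1,\bar\rho)\le C\gamma(\epsilon,\bar\rho)$.

Let $a_1=\lambda r_1^2$ and $U(x)=x^2/2$. Problem A is (7) with $H(x)=a_1\psi(x/r_1)$, and its oracle is exact. Problem Q is (7) with $H=0$, so it is quadratic.

Since $r_{m-1}^2\le r_m$, induction gives $a_m\le\lambda r_m^2$. Thus Lemma 5.5 applies. We also claim that

$$a_m\le\lambda\bar\rho h^{m+1}\qquad(1\le m<k).\tag{10}$$

If $r_m=t_m$, then $r_i=t_i$ for all $i\le m$. In that case $a_m=\lambda t_{m+1}$, and (10) follows from the definition of $h$. Otherwise $m\ge2$ and $a_m=a_{m-1}h$, so (10) follows by induction.

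For $m\ge2$, (8) and (10) give

$$\|\nabla^{m+1}P_m\|\le Ca_{m-1}r_m^{-m}\le C\lambda\bar\rho\le\bar\rho.$$

The initial gap of A is at most $Ca_1\le1$, so A belongs to $\mathcal F(\bar\rho,0)$. The exact replies of the two problems differ only by $(P_k,\nabla P_k)$. Therefore

$$\sup_z\|R_{\rm A}(z)-R_{\rm Q}(z)\|\le Ca_{k-1}\le C\gamma(\epsilon,\bar\rho).\tag{11}$$

*No common solution.* A point is $\epsilon$-stationary for Q only if $|x|\le\epsilon$. At such a point, $\Phi_{\rm A}'(x)=x+4\epsilon\ge3\epsilon$.

*The oracle for Q.* At each query, return $R_{\rm Q}+\xi(R_{\rm A}-R_{\rm Q})$. Here $\xi$ is drawn afresh. It equals $-(4T-1)$ with probability $1/(4T)$, and it equals $1$ otherwise. Then $\mathbb E\xi=0$ and

$$(\mathbb E|\xi|^p)^{1/p}\le1+(4T)^{1/q}\le5T^{1/q}.$$

By (11) and the bound on $T$, this oracle satisfies Assumption 3.3.

With probability at least $3/4$, all $T$ draws equal $1$. On this event, a run on Q coincides with the run on A that uses the same random seed. The two success probabilities therefore sum to at most $5/4<4/3$. ∎

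## Appendix D. Proof of Proposition 4.3

We use a chain in the style of [6, 1]. As in [13, 16, 21], we split it into a bounded part and a part that reveals no new direction.

**The chain.** Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. For $u\in\mathbb R^N$, put

$$G_i(u)=\chi\Big(2+\sum_{j<i}\chi(u_j)\Big),\qquad H_0(u)=-2\sum_{i=1}^NG_i(u)\psi(u_i).$$

Let $i(u)$ be the first index with $u_i<2$, or $N$ if there is none. Near $u$, every term of $H_0$ except the $i(u)$-th vanishes. Hence $|\partial_iH_0|\le K_0$ for an absolute constant $K_0$.

Choose a smooth nondecreasing function $\phi$ with bounded derivatives such that:

- $\phi=0$ on $[-\frac12,\frac12]$;
- $\phi'\ge K_0+4$ on $(-\infty,-1]\cup[1,3]$;
- $\phi$ is constant on $[4,\infty)$.

For $w\in\mathbb R^d$ and a constant $S\ge1$, let $\pi(w)=w\chi(\|w\|^2/S^2)$. This map is the identity near the ball of radius $S$, and $\|\pi\|\le2S$. Its derivatives are bounded independently of $d$ and $S$.

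Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set $r_m=r=2\epsilon/\lambda$ for all $m$, and $a_1=\lambda r^2$. Write $x=r(w_1,\dots,w_N)$ and $u_i=\langle\theta_i,\pi(w_i)\rangle$. Use (7) with

$$U=a_1\sum_i\big(\tfrac12\|w_i\|^2-\phi(u_i)\big),\qquad H=a_1H_0(u).$$

**Membership in the class.** Consider $\Sigma=\sum_{j<i}\chi(u_j)$ as a function of $w$. Its derivatives of order at least two are block diagonal, and hence bounded. Since $\chi\ge0$ has a bounded second derivative, $(\chi')^2\le C\chi$. Thus $\|\nabla\Sigma\|^2\le C\Sigma\le C$ on the support of $G_i$.

Only one term of $H_0$ is active near any point. So all derivatives of $H_0$ in $w$ up to order $k+1$ are bounded independently of $N$ and $d$. Also $\nabla U(0)=0$, and $\nabla U$ is $C\lambda$-Lipschitz.

Lemma 5.5 therefore applies, with $a_m=\lambda r^{m+1}$. By (8), Assumption 3.2 holds with $\rho=1$, and

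$$\|(P_k,\nabla P_k)\|\le\nu:=C\epsilon^k.$$

The initial gap is at most $Ca_1N$, so we may take $N=\lfloor c\Delta/\epsilon^2\rfloor$.

**Large gradients.** Suppose that $|u_N|<\frac12$, and let $i$ be the first index with $u_i<3$. Then $G_i=1$.

If $\|w_i\|\le S$, the derivative of $\Phi/a_1$ along $\theta_i$ in block $w_i$ is $u_i-\phi'(u_i)+\partial_iH_0$. For $|u_i|\le1$, this is at most $1-2=-1$. For the other values of $u_i<3$, it is at most $3-(K_0+4)+K_0=-1$.

If $\|w_i\|>S$, the gradient of $\Phi/a_1$ in that block has norm at least $S-C$, with $C$ independent of $S$. We fix $S$ so that this is at least $1$. In all cases $\|\nabla\Phi(x)\|\ge a_1/r=2\epsilon$.

**The oracle.** At a query, let $i=i(u)$. For $\theta\in\mathbb R^d$, let $A\theta$ be the contribution of $-P_k$ to the reply when $H_0$ is replaced by $-2G_i\langle\theta,\pi(w_i)\rangle$. The map $A$ is linear. Choose a $d$-dimensional subspace $E$ containing its range, as a measurable function of $A$. Add to the exact reply a centered Gaussian vector on $E$ with variance $\sigma^2/(2d)$ in each coordinate.

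The actual oracle conditions this noise on having norm in $[\sigma/2,\sigma]$. It is unbiased by symmetry and satisfies (2) with $\kappa_\sigma=2$. For a fixed budget $T$, the conditioning changes the law of the run by $o(1)$ in total variation as $d\to\infty$. We may therefore analyze the Gaussian oracle.

**Slow progress.** Count the output as query $T+1$. Let $\tau_i$ be the first query with $\max_{j\ge i}|u_j|\ge\frac12$, or $\infty$ if there is none, and let $\tau_0=0$. Put

$$n_0=\Big\lfloor\frac{\sigma^2}{128S^2\nu^2}\Big\rfloor,\qquad\mathcal E_i=\big\{\tau_i\le\min\{T+1,\tau_{i-1}+n_0\}\big\}.$$

Let $\mathbb P_0$ be the law of the run when the oracle uses $0$ in place of $\theta_j$ for all $j\ge i$. The times $\tau_j$ are still defined by the true vectors. Under $\mathbb P_0$, the queries are independent of $\theta_i,\dots,\theta_N$. Hoeffding's inequality gives

$$\mathbb P_0(\mathcal E_i)\le2N(T+1)e^{-d/(32S^2)}.$$

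At a query $t<\tau_i$, the two oracles have the same index $i(u)\le i$ and the same subspace $E$. They also return the same value and gradient of $U$. Their means agree if $i(u)<i$. If $i(u)=i$, then $t\ge\tau_{i-1}$, and their means differ by $A\theta_i\in E$, which has norm at most $\nu$.

Given the hidden vectors and the random seed, $\mathcal E_i$ is determined by the replies strictly before time $\min\{\tau_i,\tau_{i-1}+n_0,T+1\}$. At most $n_0$ of these replies have different means. Their Gaussian likelihood ratio $\Lambda$ therefore satisfies

$$\mathbb E_0\Lambda^2\le\exp(2dn_0\nu^2/\sigma^2)\le e^{d/(64S^2)}.$$

If $n_0=0$, which includes the case $\sigma=0$, then $\Lambda=1$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E_i)\le(\mathbb P_0(\mathcal E_i)\,\mathbb E_0\Lambda^2)^{1/2}$, which tends to $0$ as $d\to\infty$.

If no $\mathcal E_i$ occurs and $T+1<N(n_0+1)$, then $\tau_N=\infty$. The output then has gradient norm at least $2\epsilon$. For large $d$, some choice of the hidden vectors thus makes the algorithm fail with probability above $1/3$. Since $N(n_0+1)\ge c\Delta\epsilon^{-2}(1+\sigma^2\epsilon^{-2k})$, the proposition follows. ∎

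## Appendix E. Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** The lower bounds are Theorem 4.2 and Proposition 4.3. The upper bounds follow from Theorem 4.1(c) with $\delta=1/3$ and $J=\lceil C\log(\bar\rho T)\rceil$. For $\mathcal F(\rho,\sigma)$ alone, use $\bar\rho=\rho$. Then $\gamma\ge\epsilon^k\rho^{1-k/2}$, so the term $(\sigma/\gamma)^q\le1+\sigma^2/\gamma^2$ is absorbed by the others.

It remains to evaluate $\gamma$. If $\bar\rho\le\epsilon^{-2}$, put $h=\epsilon/\sqrt{\bar\rho}\ge\epsilon^2$. For every $m\ge2$,

$$\epsilon^{2^{m-1}}\le\epsilon^{2m-2}\le\epsilon^2h^{m-2}=\bar\rho h^m.$$

Hence $\gamma_m\le\bar\rho h^k=\gamma_2$. If $\bar\rho\ge\epsilon^{-(k-1)2^{k-1}}$, then $\gamma_m\le\bar\rho^{\,-1/(k-1)}\le\gamma_k$ for every $m<k$. ∎

**Proof of Theorem 4.5.** *Upper bound.* The Hessian of $f_k$ is $C\rho$-Lipschitz. For $k=2$ this is Assumption 3.2. For $k\ge3$, consider $t\mapsto\nabla^2f_k(z+tw)$ with $\|w\|=1$. This function is bounded by $L$ and has a $\rho$-Lipschitz derivative of order $k-2$. The difference formula with $k-1$ nodes and step $1$ bounds its first derivative by $C(L+\rho)$.

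In $\mathrm{Grad}^{k-1}_h$, replace $D(w)$ by a rescaled measurement of $\nabla^2f_k(u,\hat y)(0,w)$. Also measure the values $f_j(u,\hat y)$. The proof of Lemma 5.2 shows that $CJ$ measurements of error $\alpha$ give the values and gradients of all $f_j^{k-1}$ with error

$$\alpha'=C\rho(\alpha+2^{-kJ}).$$

These functions form a problem of depth $k-1$ that satisfies Assumptions 3.1 and 3.2. Run Algorithm 1 on it with $Y(x)=Y^\circ$. Lemmas 5.2 and 5.3 hold at depth one as well, with the same proofs.

The search in Appendix B needs $\alpha'\le\epsilon^{k-1}\rho^{2-k}$. The validation follows from Lemma 5.3 with $\zeta=\epsilon$ if, in addition, $\alpha'\le\epsilon^{2^{k-2}}$. The term $\rho2^{-kJ}$ is negligible when $J\ge C\log(\rho T)$. By Lemma 5.1, it suffices that

$$B\ge C\Big(\frac\Delta{\epsilon^2}+\frac{\Delta\sigma^2\rho^{2k-2}}{\epsilon^{2k}}+\frac{\sigma^2\rho^2}{\epsilon^{2^{k-1}}}\Big).$$

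Applying this to each of the two classes gives the upper bound.

*Lower bounds.* In Appendix D, the enlarged reply is still linear in $\theta$. By (8), the bound on its contribution becomes $\nu=C\epsilon^{k-1}$. The same proof gives the lower bound $c(\Delta\epsilon^{-2}+\Delta\sigma^2\epsilon^{-2k})$.

In Appendix C, take $r_m=t_m$ for $m<k$ and $r_k=t_{k-1}$. Then $a_m\le\lambda r_m^2$ for all $m$, and $a_k=\lambda t_{k-1}^3$. By (8), $\|\nabla^{m+1}P_m\|\le r_m^{1-m}\le\bar\rho$. Also by (8), $P_k$ and its first two derivatives are bounded by $Ct_{k-1}\le C\epsilon^{2^{k-2}}$. This bound replaces (11), and the rest of that proof gives the lower bound $c(\sigma/\epsilon^{2^{k-2}})^q$. ∎
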